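# Tight Bounds for Temporary Class-Constrained Packing with Bounded Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In temporary class-constrained bin packing, colored items of unit size arrive and depart online. They must be kept, without repacking, in bins that hold at most $v$ items of at most $c$ colors. Shachnai and Tamir proved that the best competitive ratio is $v/c$, using inputs with about $v^2$ items of each color. We determine how far this ratio can be improved when at most $P$ items of any color are present at once, for a known $P$. Let $\gamma=cP/v$. As $v/c$ and $\gamma$ tend to infinity, the optimal asymptotic competitive ratio is

$$(1+o(1))\,\min\Big\{\frac vc,\ \frac Pv+\frac{\ln\gamma}{\ln\ln\gamma}\Big\}.$$

The lower bound holds for randomized algorithms, even if each color has at most $P$ items in the entire input. The upper bound is achieved by a deterministic algorithm with exponential running time. A randomized polynomial-time algorithm comes within a factor $2+o(1)$ of it, with probability close to 1. For $P=v=c^2$, the optimal ratio is $(1+o(1))\ln c/\ln\ln c$, while every any-fit algorithm has ratio $\Omega(c)$.

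*Key words:* Class constraints, Bin packing, Temporary items, Online algorithms, Expanders

## 1 Introduction

In *class-constrained bin packing (CCBP)*, every item has unit size and a color. A bin may hold at most $v$ items of at most $c$ distinct colors, where $v>c\ge2$. In the *temporary* problem, CCBP$^t$, the input is a sequence $\sigma$ of arrivals and departures. An arriving item must be placed at once, and it stays in its bin until it departs. Each departure names a specific item and is not announced in advance. The goal is to minimize the number of bins used, where an emptied bin may be used again.

Shachnai and Tamir [10] showed that no online algorithm for CCBP$^t$ has a ratio below $v/c$, and that all any-fit algorithms attain this ratio. Their adversary sends $v(v-1)+1$ items of one color, which must occupy $v$ bins, and then removes all but one item from each of these bins. The argument thus depends on classes far larger than a bin. It gives nothing when each class fits in a single bin.

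In this paper we find the dependence of the competitive ratio on the class size. We call $\sigma$ *$P$-bounded* if at most $P$ items of any color are present at any time. We call it *strictly $P$-bounded* if each color has at most $P$ arrivals in all of $\sigma$.

### 1.1 Applications

In the video-on-demand application of [10], a bin is a disk that stores $c$ files and serves $v$ streams. A color is a video, and an item is a stream. The parameter $P$ bounds the peak audience of a video. For instance, $P=v$ says that one disk could serve any single video, although we do not know which videos will be popular, or when. Our bounds give the factor by which such a system must be over-provisioned if running streams are never moved.

### 1.2 Performance Measures

Let $N_A(\sigma)$ be the number of bins used by an algorithm $A$. Let $N_{opt}(\sigma)$ be the number used by an optimal offline algorithm, which also may not repack. The *asymptotic competitive ratio* of $A$ on a set of inputs is the infimum of all $\rho$ such that

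$$E[N_A(\sigma)]\le\rho\,N_{opt}(\sigma)+a$$

for all $\sigma$ in the set, with $a$ independent of $\sigma$. Randomized algorithms face an oblivious adversary. Unless stated otherwise, algorithms know $v$, $c$ and $P$, but nothing else about $\sigma$. We write

$$p=\frac Pv,\qquad \gamma=\frac{cP}{v},\qquad \ell=\frac{\ln\gamma}{\ln\ln\gamma},\qquad \Phi=p+\ell,\qquad R=\min\Big\{\frac vc,\ \Phi\Big\}.$$

Thus $\gamma$ compares the largest class with $v/c$, the average capacity per color in a bin.

### 1.3 Our Results

Our main result is a pair of bounds that match, including the leading constant.

**Theorem 1.1** *For every $\delta>0$ there is a $g$ such that the following hold whenever $v/c\ge g$ and $\gamma\ge g$.*

*(i) Every deterministic or randomized algorithm has asymptotic competitive ratio at least $(1-\delta)R$ on strictly $P$-bounded inputs.*

*(ii) Some deterministic algorithm has asymptotic competitive ratio at most $(1+\delta)R$ on $P$-bounded inputs.*

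In the excluded range the optimal ratio is bounded by a constant (Property 2).

Part (i) is proved in Section 2. The term $P/v$ comes from the argument of [10], applied to shorter classes. The term $\ell$ has a different cause. If most colors occupy few bins, then many colors have all their bins inside one small set, and together they can overflow it. In particular, classes that fit in one bin already rule out a ratio bounded independently of $v$ and $c$.

Part (ii) is proved in Section 3. The algorithm superimposes about $\Phi$ partitions of the colors into sets of size $c$, and places items so as to preserve a Hall-type condition. Its running time is exponential. In Section 4 we obtain the ratio $(1+\delta)(p+2\ell)$ in polynomial time, for large $\gamma$ and with probability at least $1-\delta$. We leave open whether the factor 2 can be removed in polynomial time.

The any-fit and color-sets algorithms of [10] do not achieve these bounds. Their ratio is at least $\min\{\lfloor v/c\rfloor,\lfloor\gamma/2\rfloor\}$ (Theorem 2.3), which can be exponentially larger than $R$.

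### 1.4 Related Work

The closest earlier result is the tight bound of $v/c$ in [10]. Online CCBP with arbitrary item sizes and no departures was studied in [3,6,11]. Packing with departures and no colors goes back to Coffman, Garey and Johnson [4]. We know of no earlier analysis of CCBP$^t$ in terms of the class size.

Several of our tools come from other settings.

- Feldman, Friedman and Pippenger [7] showed that expansion permits online matching with deletions. The tight-set argument in Section 3.3 is a capacitated version of theirs.
- Aggarwal et al. [1], and later Draganić and Nenadov [5], gave polynomial-time versions, in which endangered vertices reserve neighbors in advance. Section 4 uses this idea.
- The averaging in Claim 1 is the standard device behind degree lower bounds for dispersers; see Radhakrishnan and Ta-Shma [9].
- We pass from deterministic to randomized lower bounds by the repetition technique of Azar and Epstein [2], as in [10].

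The matching algorithms above work in a fixed graph. In CCBP$^t$ the algorithm builds the graph between colors and bins adaptively, and the number of bins needed is unknown. The lower bound must defeat every such construction while keeping the offline cost small.

### 1.5 Notation and Simple Facts

Let $n_t$ and $M_t$ be the numbers of items and colors present at time $t$, and let $N^*(\sigma)=\max_t\max\{n_t/v,\ M_t/c\}$. The two constraints on a bin give the following.

**Property 1** $N^*(\sigma)\le N_{opt}(\sigma)$.

All our upper bounds are in terms of $N^*$, so they also hold against an offline algorithm that may repack. An algorithm is *any-fit* if it opens a bin only when no open bin can accept the arriving item.

**Property 2** *An any-fit algorithm uses at most $(v/c)N^*+1$ bins [10]. On $P$-bounded inputs, some deterministic algorithm uses at most $\lceil\gamma\rceil\lceil N^*\rceil$ bins.*

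**Proof:** When an any-fit algorithm opens a bin, every other open bin holds at least $c$ items. For the second bound, number each color, while it is present, by the least positive integer that was free when it appeared. Give each run of $c$ consecutive numbers its own $\lceil\gamma\rceil$ bins. These have room for $cP$ items. ■

Throughout, $\varepsilon$ is the reciprocal of an integer that is at least 10. We say that $\gamma$ or $v/c$ is *large* if it exceeds a threshold depending only on $\varepsilon$. Note that $P\ge\gamma$ and $(\ln\gamma)^\ell=\gamma$.

## 2 Lower Bounds

### 2.1 A Lower Bound for Deterministic Algorithms

**Theorem 2.1** *Let $v/c$ and $\gamma$ be large. There is an integer $D\ge(1-3\varepsilon)R$ with the following property. For every sufficiently large $N$ and every deterministic algorithm $A$, some strictly $P$-bounded sequence $\sigma$ with $cN$ colors satisfies*

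$$N_A(\sigma)\ge(1-4\varepsilon)DN\qquad\text{and}\qquad N_{opt}(\sigma)\le(1+\varepsilon)N+p+1 .$$

**Proof:** Let $M=cN$. The *spread* of a color is the number of bins of $A$ that contain it. Items that never depart are called *anchors*. We will have $D\le v/c$ and at most $D$ anchors of each color. Hence the offline algorithm can keep all anchors in $N$ bins, with $c$ colors per bin.

*Case 1: $p\ge\ell/\varepsilon$.* Here the argument of [10] suffices. Let $D=\min\{\lfloor v/c\rfloor,\lfloor p\rfloor\}$, so that $D\ge R/(1+\varepsilon)-1\ge(1-3\varepsilon)R$. For each color in turn, send $Dv$ items, keep $D$ of them that lie in distinct bins, and remove the rest. Then $A$ uses at least $DM/c=DN$ bins, while $N+D$ bins suffice offline.

*Case 2: $p<\ell/\varepsilon$.* Let

$$k=\min\{\lfloor v/c\rfloor,\ \lfloor\ell\rfloor-2\},\qquad D=\min\{\lfloor v/c\rfloor,\ k+\lfloor(1-2\varepsilon)p\rfloor\}.$$

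Then $1\le k\le D$ and $D\ge(1-2\varepsilon)R-4\ge(1-3\varepsilon)R$. Also $D\le2\ell/\varepsilon$, so $D/\varepsilon^3\le\ln\gamma$ for large $\gamma$. Therefore

$$y_0:=\frac{2P}{\ln^2\gamma}=\frac{2v}{c}(\ln\gamma)^{\ell-2}\ \ge\ \frac{2v}{c}\Big(\frac D{\varepsilon^3}\Big)^k. \tag{1}$$

**Claim 1** *Suppose that $A$ has at most $DN$ non-empty bins. Let $X$ be a set of at least $\varepsilon M$ colors of spread at most $k$, and let $y_0\le y\le P$. Then there are $S\subseteq X$ with $|S|=\lceil\varepsilon Nv/y\rceil$, and a set $T$ of at most $\varepsilon^3N$ bins, such that all present items with colors in $S$ lie in $T$.*

**Proof:** Take $DN$ bins that include the non-empty ones, and choose $t=\lfloor\varepsilon^3N\rfloor$ of them uniformly at random to form $T$. For sufficiently large $N$, a given color in $X$ has all its bins in $T$ with probability at least

$$\Big(\frac{t-k}{DN}\Big)^k\ge\frac23\Big(\frac{\varepsilon^3}D\Big)^k\ge\frac{4v}{3cy},$$

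where the last step uses (1). The expected number of such colors is at least $\frac43\varepsilon Nv/y\ge\lceil\varepsilon Nv/y\rceil$. Fix a $T$ that achieves the expectation. ■

The sequence starts with one anchor of each color, and continues in *rounds*. A round is specified by $X$, an integer $y$, and a target spread for each color in $X$. If $A$ has more than $DN$ non-empty bins when a round is to start, the sequence ends. Otherwise the adversary takes $S$ and $T$ from Claim 1 and does the following.

(1) For each color in $S$, it sends items until the color reaches its target or $y$ items have been sent. A color that does not reach its target *fails*.

(2) For each color in $S$, it keeps one new item, as an anchor, in each bin that the color entered in this round. It removes all other items of the round.

Thus spreads never decrease, and between rounds the spread of a color equals its number of anchors. The rounds form two phases.

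**Phase 1.** Let $h=2k/\varepsilon$ and $y_1=\lfloor\varepsilon P/(2h)\rfloor$. Since $k\le\ln\gamma$ and $P\ge\gamma$, we have $y_1\ge y_0$ for large $\gamma$. Let $X$ consist of the colors of spread less than $k$ that have belonged to $S$ in fewer than $h$ rounds. While $|X|\ge\varepsilon M$, play a round with $y=y_1$, in which each target is the current spread plus one.

**Claim 2** *If Phase 1 is completed, at least $(1-2\varepsilon)M$ colors have spread exactly $k$.*

**Proof:** A failing color puts $y_1$ items in $T$. Hence at most $v|T|/y_1\le\varepsilon^2|S|\le|S|/2$ colors fail in a round. Each color succeeds at most $k$ times, so the sum of $|S|$ over all rounds is at most $2kM$. At most $2kM/h=\varepsilon M$ colors therefore take part in $h$ rounds. Fewer than $\varepsilon M$ colors remain in $X$ at the end, and all others have spread $k$. ■

**Phase 2.** This phase is skipped if $D=k$. Let $y_2=\lceil(1-\varepsilon)P\rceil$, and let $X$ consist of the colors of spread $k$ that have not yet belonged to $S$ in this phase. While $|X|\ge\varepsilon M$, play a round with $y=y_2$ and target $D$.

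**Claim 3** *If both phases are completed, at least $(1-4\varepsilon)M$ colors have spread $D$.*

**Proof:** By Claim 2 we may assume $D>k$. Let $F$ be the set of colors that fail in a round of Phase 2. Each of them started the round with $k$ bins in $T$. So its $y_2$ new items lie in $T$ and in at most $D-k\le(1-2\varepsilon)p$ other bins. Counting these items,

$$(1-\varepsilon)P|F|\le v|T|+(1-2\varepsilon)P|F|.$$

Thus $|F|\le\varepsilon^2Nv/P\le\varepsilon|S|$. The sets $S$ of this phase are disjoint, so at most $\varepsilon M$ colors fail. Fewer than $\varepsilon M$ remain in $X$, and Claim 2 gives the bound. ■

A bin contains at most $c$ colors. By Claim 3, or by the stopping rule, $N_A(\sigma)\ge(1-4\varepsilon)DN$. The number of items of any color is at most

$$1+hy_1+y_2\le 2+(1-\varepsilon/2)P\le P,$$

so $\sigma$ is strictly $P$-bounded.

It remains to pack offline the items that are not anchors. In each round, allot $y$ consecutive positions to each color in $S$, and cut the list of positions into bins of size $v$. This takes $\lceil y|S|/v\rceil\le\varepsilon N+p+1$ bins. By (1), $y\ge2v/c$, so each bin meets at most $\lceil c/2\rceil+1\le c$ colors. These bins are empty when the round ends, and are reused in the next one. ■

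### 2.2 A Lower Bound for Randomized Algorithms

**Theorem 2.2** *Let $v/c$ and $\gamma$ be large. Every randomized algorithm has asymptotic competitive ratio at least $(1-8\varepsilon)R$ on strictly $P$-bounded inputs.*

**Proof:** Fix a sufficiently large $N$, and let $N_0=(1+\varepsilon)N+p+1$. Let $\mathcal T$ be the finite set of strictly $P$-bounded sequences over $cN$ colors that end with no item present and have $N_{opt}\le N_0$. Concatenate $J$ independent uniform members of $\mathcal T$, using fresh colors for each. The result is strictly $P$-bounded and has $N_{opt}\le N_0$.

Fix the random bits of the algorithm and any number of initial segments. From then on the algorithm is deterministic, and it starts with empty bins. Take the sequence that Theorem 2.1 gives for it, and append the departures of all anchors. This member of $\mathcal T$ forces $(1-4\varepsilon)DN$ bins, and it is chosen next with probability $1/|\mathcal T|$.

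For large $J$, the algorithm therefore uses that many bins with probability at least $1-1/N$. By averaging, some fixed concatenation has

$$E[N_A]\ge(1-1/N)(1-4\varepsilon)DN.$$

Letting $N\to\infty$, the ratio is at least $(1-4\varepsilon)D/(1+\varepsilon)\ge(1-8\varepsilon)R$. ■

This proves Theorem 1.1(i).

### 2.3 Any-fit and Color-Sets Algorithms

The *color-sets* algorithm of [10] groups the colors into sets of $c$ in order of first appearance, and packs each set greedily in its own bins.

**Theorem 2.3** *For $\gamma\ge2$, every any-fit algorithm and the color-sets algorithm have asymptotic competitive ratio at least $u=\min\{\lfloor v/c\rfloor,\lfloor\gamma/2\rfloor\}$ on strictly $P$-bounded inputs.*

**Proof:** Repeat the following $N$ times, each time with $c$ fresh colors. Send $u$ batches of $v$ items, where each batch has $\lfloor v/c\rfloor$ or $\lceil v/c\rceil$ items of each of these colors. Then remove all but one item of each color from each batch. A color has at most $u\lceil v/c\rceil\le P$ items.

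Each earlier bin is full or contains $c$ other colors, so every batch fills one new bin. The algorithm thus uses $uN$ bins. Offline, the $uc\le v$ survivors of a repetition share one bin, and $u$ reusable bins hold the other items. Hence $N_{opt}\le N+u$. ■

## 3 An Optimal Deterministic Algorithm

In this section and the next, $\gamma$ is large, $C=2/\varepsilon^2$ and $K=8/\varepsilon^4$.

### 3.1 Expanding Layouts

A *layout* of degree $d$ and size $b$ consists of $cb$ *labels* and $d$ partitions of the labels into $b$ groups of size $c$. It has one bin for each group of each partition, so $db$ bins in all. Let $\Gamma(i)$ be the set of $d$ bins whose groups contain label $i$, and let $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$.

Items of label $i$ will be placed only in $\Gamma(i)$. The color constraint then holds as long as each label stands for one color at a time. The layout is *$\alpha$-expanding* if

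$$|\Gamma(S)|\ge\alpha|S|\qquad\text{whenever }\alpha|S|\le Kb .$$

**Lemma 3.1** *Let $\Phi\le d\le3\Phi$, $b\ge d$ and $0<\alpha\le\min\{d-\ell-\varepsilon\Phi,\ 2pd\}$. A layout with independent uniformly random partitions is $\alpha$-expanding with probability greater than $1-d/b$. In particular, an $\alpha$-expanding layout exists.*

**Proof:** Fix $s\ge1$ with $\alpha s\le Kb$. Put $x=\alpha s/(db)$ and $x_0=K/d$, so that $x\le x_0\le K/\ell<1$.

If a set $S$ of $s$ labels violates expansion, then $\Gamma(S)$ lies in some set $T$ of $t=\lfloor\alpha s\rfloor$ bins. Suppose $T$ has $t_j$ bins in partition $j$. By the AM-GM inequality,

$$\Pr[\Gamma(S)\subseteq T]\le\prod_{j=1}^d(t_j/b)^s\le x^{ds}.$$

There are at most $(e/x)^{\alpha s}$ choices of $T$. Since $cb/s=c\alpha/(dx)\le2\gamma/x$, there are at most $(2e\gamma/x)^s$ choices of $S$. A violation of size $s$ therefore has probability at most

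$$\big(2\gamma\,e^{\alpha+1}x^{d-\alpha-1}\big)^s. \tag{2}$$

As $\gamma\to\infty$, we have $\ln(\ell/K)=(1-o(1))\ln\ln\gamma$ and $\Phi\ge\ell\to\infty$. So for large $\gamma$,

$$(d-\alpha-1)\ln\frac1{x_0}\ \ge\ (\ell+\varepsilon\Phi-1)\ln\frac{\ell}{K}\ \ge\ \Big(\ell+\frac{\varepsilon\Phi}2\Big)\ln\ln\gamma\ \ge\ \ln\gamma+3\Phi+3 .$$

Since $\alpha\le3\Phi$, the base in (2) is at most $1/2$ at $x=x_0$. Since $d-\alpha-1\ge1$, it is at most $x/(2x_0)$ for all $x\le x_0$. Thus (2) is at most $2^{-s}x/x_0=2^{-s}\alpha s/(Kb)$. The sum over $s$ is at most $2\alpha/(Kb)<d/b$. ■

### 3.2 From Blocks to an Online Algorithm

A *block* is a layout together with an online rule that places each arriving item of label $i$ in $\Gamma(i)$. A block of size $b$ is *safe* if its rule never overfills a bin, provided that at all times each label has at most $P$ items and the block has at most $Cbv$ items.

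The next lemma deals with the unknown value of $N^*$. Given an integer $b_1\ge d$, define $b_j=b_1+\lfloor\varepsilon\sum_{i<j}b_i\rfloor$. The sequence is non-decreasing, and $b_j\ge\varepsilon\sum_{i<j}b_i$.

**Lemma 3.2** *Given safe blocks of degree $d$ and sizes $b_1,b_2,\ldots$, every $P$-bounded sequence can be packed online in at most $(1+\varepsilon)^2dN^*+db_1$ bins.*

**Proof:** Block $j$ is *retired* as soon as the number of items in the system, counting an arriving item, exceeds $Cb_jv$. A retired block processes departures but never receives another item. A color *holds* a label while items of that color are stored under it.

An arriving item whose color holds a label in a non-retired block uses that label. Otherwise it takes a free label in the first non-retired block that has one. Thus each color holds at most one label in the non-retired blocks, and every block is used within its safety conditions.

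Let $J$ be the highest block used, and consider the moment it receives its first item. The retired blocks are $1,\ldots,m$ for some $m<J$. If $m\ge1$, then $b_m<N^*/C$, so

$$\sum_{i\le m}b_i\le(1+1/\varepsilon)\,b_m\le\varepsilon N^* .$$

All labels of blocks $m+1,\ldots,J-1$ are held, by distinct colors that are present. Hence these blocks have total size at most $N^*$. It follows that $\sum_{i<J}b_i\le(1+\varepsilon)N^*$, and so $\sum_{i\le J}b_i\le(1+\varepsilon)^2N^*+b_1$. ■

### 3.3 Packing a Block

**Lemma 3.3** *Let $d=\lceil(1+2\varepsilon)\Phi\rceil$. For every $b\ge d$ there is a safe block of degree $d$ and size $b$.*

**Proof:** Lemma 3.1 applies with $\alpha=(1+\varepsilon)p$; fix an $\alpha$-expanding layout. Let $s_0=Cb/(\varepsilon p)\ge1$, and call a set of labels *small* if it has at most $2s_0$ members. Since $2\alpha s_0\le Kb$, every small set $S$ satisfies $v|\Gamma(S)|\ge(1+\varepsilon)P|S|$.

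Let $n_i$ be the current number of items of label $i$, and let $L(B)$ be the number of items in bin $B$. The *slack* of $S$ is the integer

$$f(S)=\sum_{B\in\Gamma(S)}\big(v-L(B)\big)-\sum_{i\in S}(P-n_i).$$

We maintain the invariant that no bin is overfilled and $f(S)\ge0$ for every small $S$. It holds initially, by expansion. Under the invariant, $f$ is a weighted coverage function minus an additive function, so it is submodular. Call a small set *tight* if its slack is zero.

**Claim 4** *Under the invariant, every tight set has at most $s_0$ labels, and the union of two tight sets is tight.*

**Proof:** If $s_0<|S|\le2s_0$, then

$$f(S)\ge v|\Gamma(S)|-Cbv-P|S|\ge\varepsilon P|S|-Cbv>0.$$

Hence the union of two tight sets $S,S'$ is small, and

$$0\le f(S\cup S')\le f(S)+f(S')-f(S\cap S')\le0 .$$

■

Suppose an item of label $i$ departs from $B\in\Gamma(i)$. If $i\in S$, both sums in $f(S)$ increase by one. Otherwise only the first sum can change, and it can only increase. So the invariant is preserved.

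Suppose an item of label $i$ arrives, so that $n_i<P$. Let $Q$ be the union of all tight sets that do not contain $i$. The empty set is tight, so by Claim 4 the set $Q$ is tight and $Q\cup\{i\}$ is small. Therefore

$$0\le f(Q\cup\{i\})=\sum_{B\in\Gamma(i)\setminus\Gamma(Q)}\big(v-L(B)\big)-(P-n_i).$$

Some bin $B\in\Gamma(i)\setminus\Gamma(Q)$ is thus not full, and we place the item there. The slack of a small set $S$ changes only if $i\notin S$ and $B\in\Gamma(S)$, and then it drops by one. Such a set was not tight, since otherwise $B\in\Gamma(Q)$. So the invariant is preserved. ■

**Theorem 3.4** *For large $\gamma$, there is a deterministic algorithm that packs every $P$-bounded sequence in at most $(1+\varepsilon)^2dN^*+d^2$ bins, where $d=\lceil(1+2\varepsilon)\Phi\rceil$.*

**Proof:** Combine Lemmas 3.2 and 3.3 with $b_1=d$. The layouts and the tight sets are found by exhaustive search. ■

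Theorem 1.1(ii) follows by using this algorithm when $\Phi\le v/c$, and an any-fit algorithm otherwise.

## 4 A Polynomial-Time Algorithm

We now replace the search for tight sets by explicit reservations, following the idea of [1,5].

**Theorem 4.1** *For every $\delta>0$ there is a $g$ such that, whenever $\gamma\ge g$, some randomized algorithm has the following property. With probability at least $1-\delta$, it packs all $P$-bounded sequences in at most $(1+\delta)(p+2\ell)N^*+a$ bins, where $a$ is independent of the sequence. For fixed $\delta$, its time per event is polynomial in $c$, $P$ and the number of events so far.*

**Proof:** First assume $P\ge v$. Put

$$\lambda=\lceil\ell+\varepsilon\Phi\rceil,\quad \eta=\lceil\varepsilon\Phi\rceil,\quad q=\Big\lceil\frac p{1-\varepsilon}\Big\rceil,\quad \theta=\lambda+\eta,\quad \alpha=\theta+q,\quad d=\alpha+\lambda .$$

Then $d\le(1+6\varepsilon)(p+2\ell)$, and the conditions of Lemma 3.1 on $d$ and $\alpha$ hold. We give a safe rule for any $\alpha$-expanding layout of size $b\ge d$.

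A bin is *hot* if it has at least $\varepsilon v$ items. The set $H$ of hot bins has $|H|\le Cb/\varepsilon$. Define a set $W$ of labels by starting from the empty set and repeatedly adding a label that has at least $\theta$ of its bins in $H\cup\Gamma(W)$. The final set does not depend on the order of the additions, and it is monotone in $H$.

**Claim 5** $\alpha|W|\le Kb$.

**Proof:** Suppose $j$ labels have been added and $\alpha j\le Kb$. Each added at most $d-\theta$ bins to $H\cup\Gamma(W)$, so expansion gives $\alpha j\le|H|+(d-\theta)j$. That is, $\eta j\le|H|$. Since $\alpha/\eta\le3/\varepsilon$ and $\alpha\le b$, we get

$$\alpha(j+1)\le 6b/\varepsilon^4+b\le Kb.$$

The claim follows by induction on $j$. ■

Each label $i\in W$ *owns* $q$ bins of $\Gamma(i)$. No bin has two owners, and a bin is not hot when it is acquired. An arriving item of label $i$ is placed as follows.

- If $i\notin W$, it goes to a bin of $\Gamma(i)$ outside $H\cup\Gamma(W)$. Such a bin exists because $\theta\le d$, and it is not full.
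- If $i\in W$, it goes to a non-full bin owned by $i$. No other label has added items to these bins since they were acquired. If all were full, $i$ would have more than $q(1-\varepsilon)v\ge P$ items.

After each event we recompute $W$. A departure can only shrink it, and labels that leave $W$ give up their bins.

After an arrival into bin $B$, the set $W$ gains a possibly empty set $Y$. Let $Z=H\cup\Gamma(W)\cup\{B\}$, with $H$ and $W$ taken before the arrival. Each label of $Y$ has at most $\theta$ bins in $Z$. By Claim 5 for the new set $W$, every $S\subseteq Y$ satisfies

$$|\Gamma(S)\setminus Z|\ge(\alpha-\theta)|S|=q|S| .$$

By Hall's theorem [8], the labels of $Y$ can be given $q$ bins each, all distinct and outside $Z$. These bins are neither hot nor owned, and a bipartite matching computation finds them. Thus the block is safe.

Apply Lemma 3.2 with $b_1=\lceil2d/\varepsilon^3\rceil$, drawing each layout at random when it is first needed. Since $b_j\ge\varepsilon b_1(1+\varepsilon)^{j-2}$, Lemma 3.1 shows that all layouts are $\alpha$-expanding except with probability at most $\sum_j d/b_j\le\varepsilon$. If a placement or a matching ever fails, we switch to an any-fit algorithm on new bins. The blocks that are built have total size $O(N^*+b_1)$, so the running time is polynomial.

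Now assume $P<v$. Let $w=\lfloor v/P\rfloor$ and $c'=\lfloor c/w\rfloor$, so that $\gamma-1\le c'\le2\gamma$. Number the present colors as in Property 2, and treat each run of $w$ consecutive numbers as a single color. The new sequence is $v$-bounded, and a bin with $c'$ new colors contains at most $c$ original ones.

At most $\lceil cN^*/w\rceil$ new colors occur. So the value of $N^*$ for the new instance, with $c'$ colors per bin, is at most $(1+1/c')N^*+1$. We apply the first case with parameters $(v,c',v)$. Since $1+2\ln c'/\ln\ln c'=(2+o(1))\ell$ as $\gamma\to\infty$, the theorem follows by choosing $\varepsilon$ small enough. ■

Using an any-fit algorithm instead when $v/c\le p+2\ell$ gives the guarantee $(1+\delta)\min\{v/c,\ p+2\ell\}\le2(1+\delta)R$.
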